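\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Vt}{V^{\rm team}}
\newcommand{\Vo}{V^{\rm ol}}

\begin{document}
\title{Which Penalties Restrain the Leader in a Stochastic Closed-Loop Linear Quadratic Stackelberg Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
One proposed way to limit the leader's power in a closed-loop memoryless Stackelberg game is to charge him $\lambda E\int_0^T\phi(|\partial u/\partial x|)dt$ for the derivative of his strategy, with $\phi$ convex. We ask whether this works in stochastic linear quadratic games with constant coefficients, in which the leader can affect the follower's cost and does not pay for the follower's control. If $\int_1^\infty k^3/\phi(k)\,dk=\infty$, in particular for quadratic and quartic penalties, the leader's value equals the team value for every $\lambda$. This test is exact when the leader's state weights are positive definite and both his input and the multiplicative noise act in the range of the follower's input: if the integral converges, the value tends to the open-loop value as $\lambda\to\infty$. Under the same positivity, the critical power remains four for arbitrary multiplicative noise. If the leader has an input direction that the follower lacks, every subexponential penalty fails and every superexponential one succeeds.

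\section{Introduction}
The solution concept of von Stackelberg \cite{St} describes a game in which one player, the leader, commits himself to a strategy, and the other, the follower, replies optimally. In a differential game, the worth of this commitment depends on the information that the strategy may use. An open-loop strategy cannot react to the follower. A closed-loop strategy can threaten him, and in some deterministic games such threats secure the team value, which is the cost the leader would have if he chose both controls himself \cite{BS,BO}.

Papavassilopoulos and Cruz \cite{PC} study memoryless strategies $u(t,x)$. They show that, along the optimal trajectory, $u$ and $\partial u/\partial x$ act as two independent controls, the second of which enters through the follower's adjoint equation. The deterministic theory is developed further in \cite{JTA}. Bensoussan, Chen and Sethi \cite{BCS} extend the approach to stochastic games, where the strategy may also depend on the Brownian path. In the linear quadratic case the leader's Hamiltonian is linear in $\partial u/\partial x$, and they name two remedies \cite[Section 5.2]{BCS}. One can bound the derivative, or one can add to the leader's cost a penalty on it that makes the Hamiltonian convex. They pursue the bound. For later work on this information structure see \cite{ZZ}, the example solved under such a bound in \cite{HHHP}, and the recent account in \cite{LMW}. We know of no study of the penalty in the stochastic game.

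In this paper we ask whether the penalty does restrain the leader. If it does, a heavy weight on it should bring him back to his open-loop value. This happens for every penalty when the derivative is deterministic and the leader's state weights are positive definite. When the derivative may be random, the answer depends on the growth of the penalty $\phi$. We take constant coefficients and the cost functionals of \cite{BCS}, and we assume that the leader can affect the follower's cost. If
$$\int_1^\infty\frac{k^3}{\phi(k)}\,dk=\infty,$$
the penalty has no effect on the value, which is the team value whatever the weight (Theorem \ref{void}). For positive definite state weights of the leader we prove converses (Theorem \ref{eff}). They show that this test is exact under a range condition, which holds in dimension one whenever the follower's input is nonzero, and they settle all power penalties in every dimension. In particular, in the nondegenerate one-dimensional game of \cite{BCS}, a quadratic penalty leaves the leader with value zero and no optimal strategy.

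The exponent four has a heuristic explanation. The follower's adjoint variable is a conditional expectation. It can therefore be shifted by an amount of order one if it is made of order $1/\theta$ on an event of small probability $\theta$. On that event the leader must bring it back. Doing so with a derivative of size $k$ takes a time $1/k$ and displaces the state by $1/(\theta k)$. If the displacement can be undone equally fast, the expected cost is about $\theta\phi(k)/k+1/(\theta k^3)$, whose minimum over $\theta$ is of order $(\phi(k)/k^4)^{1/2}$. The integral test appears when the work is spread over many scales of $k$. The converse rests on an endpoint interpolation inequality for It\^o processes, which we show to be weaker than its deterministic counterpart.

Several ideas are borrowed. The reduction to affine strategies is from \cite{PC,BCS}. Steering the follower's marginal value forward in time goes back to Kydland and Prescott \cite{KP}, and lotteries in incentive problems to Prescott and Townsend \cite{PT}. The force of rare and severe sanctions was recognized by Becker \cite{Be} and Mirrlees \cite{Mi}. Here the leader pays for the sanction and for the follower's reaction to it, and this is what produces a threshold.

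Section 2 sets up the penalized game. Section 3 treats the penalties that fail, and section 4 those that succeed. Section 5 applies the results to the one-dimensional game and to power penalties.

\section{Problem formulation and definition of the values}
Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $\{\mathcal F_t\}$. We write $\mu=\mathbb P\otimes dt$ on $\Omega\times[0,T]$ and $\|\cdot\|_s$ for the norm of $L^s(\mu)$. The space $\mathcal M^2$ consists of the progressive processes in $L^2(\mu)$, and $\mathcal S^2$ of the continuous adapted processes with $E\sup_t|x(t)|^2<\infty$. The letter $c$ denotes constants that may change from line to line.

The state $x\in\mathbb R^n$ and the costs of the leader and the follower are given by
\begin{align*}
dx&=(Ax+B_1u+B_2v)dt+(Cx+D)dW,\qquad x(0)=x_0,\\
J_1&=\tfrac12E\Big[\int_0^T(\langle Q_1x,x\rangle+\langle R_1u,u\rangle)dt+\langle G_1x(T),x(T)\rangle\Big],\\
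J_2&=\tfrac12E\Big[\int_0^T(\langle Q_2x,x\rangle+\langle R_2v,v\rangle)dt+\langle G_2x(T),x(T)\rangle\Big].
\end{align*}
All coefficients are constant, $Q_i,G_i$ are symmetric and nonnegative, and $R_i$ are symmetric and positive definite. For $D=0$ this is the model of \cite[Section 5]{BCS} with constant coefficients. We put $S=B_2R_2^{-1}B_2^\top$, so that $\ran S=\ran B_2$.

\textbf{The penalized game:} A strategy of the leader is a progressive random field $u(t,x)$, continuously differentiable in $x$, with $u(\cdot,0)\in\mathcal M^2$ and with bounded derivative. The bound may depend on the strategy. The follower minimizes $J_2$ over $v\in\mathcal M^2$. Along the resulting trajectory we write $u(t)=u(t,x(t))$, and we call $U(t)=\frac{\partial u}{\partial x}(t,x(t))$ the \emph{gain}. A \emph{penalty} is a convex function $\phi:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. For $\lambda\ge0$ let
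$$J^\lambda=J_1+\lambda E\int_0^T\phi(|U(t)|)dt,$$
and let $V_\lambda$ be the infimum of $J^\lambda$ over all strategies and all best responses to them.

By the maximum principle, a best response has the form $v=-R_2^{-1}B_2^\top p$, where $(x,p,q)\in\mathcal S^2\times\mathcal S^2\times\mathcal M^2$ solves
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx&=(Ax+B_1u-Sp)dt+(Cx+D)dW,\\
-dp&=(A^\top p+U^\top B_1^\top p+C^\top q+Q_2x)dt-q\,dW,\\
x(0)&=x_0,\qquad p(T)=G_2x(T).
\end{aligned}\right.
\end{equation}
Against an affine strategy the follower has a standard, strictly convex linear quadratic problem. It has a unique solution, characterized by \eqref{sys}, which depends continuously on the constant term of the strategy \cite{BCS,Ta}. In particular, every solution of \eqref{sys} with $u\in\mathcal M^2$ and $U$ bounded is the unique outcome of the strategy
\begin{equation}\label{aff}
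\xi\mapsto u(t)+U(t)(\xi-x(t)).
\end{equation}
Hence $V_\lambda$ is the infimum of $J^\lambda$ over such solutions, and the treatment of ties plays no role.

\textbf{The two benchmarks:} The open-loop value $\Vo$ is the infimum of $J_1$ over the solutions of \eqref{sys} with $U=0$. The team value $\Vt$ is the infimum of $J_1$ over all $u,v\in\mathcal M^2$. The function $V_\lambda$ is concave and nondecreasing in $\lambda$, and $\Vt\le V_\lambda\le\Vo$. We call the penalty \emph{void} if $V_\lambda=\Vt$ for all $\lambda$, and \emph{effective} if $V_\lambda\to\Vo$ as $\lambda\to\infty$.

Let $P\ge0$ solve the follower's Riccati equation (see \cite[Chapter 6]{YZ})
$$\dot P+PA+A^\top P+C^\top PC-PSP+Q_2=0,\qquad P(T)=G_2,$$
and put $\bar A=A-SP$. If $U=0$ and $u$ is deterministic, \eqref{sys} is solved by
\begin{equation}\label{off}
\begin{gathered}
p=Px+\Gamma^u,\qquad q=P(Cx+D),\\
-\dot\Gamma^u=\bar A^\top\Gamma^u+PB_1u+C^\top PD,\qquad\Gamma^u(T)=0.
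\end{gathered}
\end{equation}
We express that the leader can affect the follower's cost by the assumption
\begin{equation}\tag{H}
P(\cdot)B_1\not\equiv0.
\end{equation}
It holds if $G_2B_1\ne0$. It also holds if $Q_2B_1\ne0$, as one sees on multiplying the Riccati equation by $B_1^\top$ and $B_1$.

\section{Void penalties}
We read \eqref{sys} forward in time and prescribe the process $p$. As long as $B_1^\top p\neq0$, any value $w$ of the term $U^\top B_1^\top p$ is produced by
\begin{equation}\label{gain}
U=\frac{B_1^\top p\,w^\top}{|B_1^\top p|^2},\qquad |U|=\frac{|w|}{|B_1^\top p|}.
\end{equation}

\subsection{Plans with lotteries}
Take times $0<s_1<\dots<s_M<T$ and independent uniform variables $\chi_i$, independent of $W$. Let $\mathcal G_t=\mathcal F_t\vee\sigma(\chi_i:s_i\le t)$. A \emph{plan} is a $\mathcal G_t$-adapted solution $(x,p,q,u,U)$ of \eqref{sys}, with the same integrability as before and $U$ bounded, except that $p$ is right-continuous and may have jumps $\Delta_i$ at the times $s_i$. These jumps must be \emph{fair}: $E[\Delta_i|\mathcal G_{s_i-}]=0$. Successive fair jumps at one time combine into a single one. The cost of a plan is $J^\lambda$.

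\begin{lem}\label{coin}
The cost of every plan is at least $V_\lambda$.
\end{lem}
\begin{proof}
Take $h$ so small that the intervals $I_i=[s_i-h,s_i)$ are disjoint and lie in $[0,T]$. Cut $I_i$ at the points $r_l=s_i-2^{-l}h$, $l\ge0$. Put $\iota(t)=\sgn(W(t)-W(r_l))$ on $[r_l,r_{l+1})$, with $\sgn0=1$, and $\iota=1$ outside the $I_i$. Then $W^h=\int\iota\,dW$ is an $\mathcal F_t$-Brownian motion. By Tanaka's formula, its increments on $[r_l,r_{l+1}]$ depend only on $|W-W(r_l)|$. By symmetry, the signs of $W(r_{l+1})-W(r_l)$ are therefore independent fair signs, independent of $W^h$. Used as binary digits, they give an $\mathcal F_{s_i}$-measurable uniform variable $\chi_i$, independent of $\mathcal F_{s_i-h}\vee\sigma(W^h)$.

Realize the plan as a functional of $W^h$ and these $\chi_i$. It is then $\mathcal F_t$-adapted, its law does not depend on $h$, and $E[\Delta_i|\mathcal F_{s_i-h}]=0$. On $I_i$ write $m(t)=E[\Delta_i|\mathcal F_t]=\int_{s_i-h}^t\Theta\,dW$, and put $m=\Theta=0$ elsewhere. The process $p+m$ is continuous. The triple $(x,p+m,\iota q+\Theta)$ solves \eqref{sys}, driven by $W$, up to the errors
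$$e_1=Sm,\quad e_2=(\iota-1)(Cx+D),\quad e_3=-(A+B_1U)^\top m-C^\top((\iota-1)q+\Theta)$$
in the forward drift, the forward diffusion and the backward generator. They are supported in $\bigcup I_i$, and $\|\Theta\|_2^2=\sum E|\Delta_i|^2$. Hence
$$\mathcal D^2:=E\Big(\int_0^T(|e_1|+|e_3|)dt\Big)^2+\|e_2\|_2^2\to0\qquad(h\to0).$$

Let the leader announce \eqref{aff}, and let $(\delta x,\delta p,\delta q)$ be the difference between this triple and the true outcome. Put $\mathcal N^2=E\sup|\delta x|^2+E\sup|\delta p|^2+\|\delta q\|_2^2$. It\^o's formula for $\langle\delta x,\delta p\rangle$ and $Q_2,G_2\ge0$ give $\|S\delta p\|_2^2\le c\mathcal D\mathcal N$. The usual forward estimate, followed by the backward one, then gives $\mathcal N^2\le c(\mathcal D^2+\mathcal D\mathcal N)$. Here $c$ depends on the bound for $U$ but not on $h$. Thus $\mathcal N\to0$. The leader's action changes by $U\delta x$ and his gain does not change, so his cost converges to that of the plan.
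\end{proof}

The next lemma shows that the terminal condition in \eqref{sys} can be met from any position. Since $P$ is analytic, (H) provides times $t''<T$ arbitrarily close to $T$ with $P(t'')B_1\ne0$.

\begin{lem}\label{settle}
Let $0<t'<t''<T$ with $P(t'')B_1\ne0$. There is a constant $c$ with the following property. From any stopping time $\tau<t'$ and any square integrable position $(x(\tau),p(\tau))$, the system can be continued to $T$ as a plan, with $|U|\le c$ and with conditional cost at most $c(1+|x(\tau)|^2+|p(\tau)|^2)$.
\end{lem}
\begin{proof}
Let $\bar u$ be a constant $\bar u_0$ on $[t'',t''+h]$ and zero elsewhere. Then $e:=\Gamma^{\bar u}(t'')-\Gamma^0(t'')=hP(t'')B_1\bar u_0+o(h)$. As $B_1^\top P(t'')B_1\neq0$, we can fix $\bar u_0$ and $h$ with $B_1^\top e\ne0$.

On $[\tau,t')$ take $u,U,q$ equal to zero. At $t'$ draw a fair sign $\varsigma$. On $[t',t'']$ take $u=0$ and
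$$p(t)=\varsigma N\rho(t)e+(1-s)p(t'-)+s\big(P(t'')x(t)+\Gamma^0(t'')\big),$$
where $s=(t-t')/(t''-t')$ and $\rho(t)=(1+|p(t'-)|^2+|x(t)|^2)^{1/2}$. The jump at $t'$ is fair. The last two terms are bounded by $c\rho$, so we can fix $N$ such that $|B_1^\top p|\ge\rho$. The equation for $x$ has Lipschitz coefficients, and It\^o's formula gives $dp=\alpha\,dt+q\,dW$ with $|\alpha|+|q|\le c\rho$. Therefore \eqref{gain}, with $w=-\alpha-A^\top p-C^\top q-Q_2x$, defines a bounded gain for which the second equation of \eqref{sys} holds.

On $[t'',T]$ take $U=0$ and $u=\varsigma N\rho(t'')\bar u$, and define $p,q$ by \eqref{off}. This is legitimate because $u$ is known at time $t''$. The process $p$ is continuous at $t''$ and satisfies the terminal condition. All coefficients grow linearly, which gives the bound on the cost.
\end{proof}

\subsection{Removing a large adjoint variable}
We first work in a simplified model, which retains only the follower's push on the state. A \emph{scheme from} $\xi\in\mathbb R^n$ is a process $\bar p(s)$, defined up to a stopping time $\sigma$, with $\bar p(0-)=\xi$. It has finitely many possible paths, each right-continuous and piecewise $C^1$, and all its randomness comes from fair jumps. We require $|B_1^\top\bar p|$ to be bounded away from zero on $[0,\sigma)$. With $z(s)=\int_0^sS\bar p$, the \emph{price} of the scheme is
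$$\Pi=E\Big[\int_0^\sigma\Big(|z|^2+\phi\Big(\frac{2|\dot{\bar p}|}{|B_1^\top\bar p|}\Big)\Big)ds+|z(\sigma)|^2+|\bar p(\sigma)|^2\Big].$$
Consider the two conditions
\begin{gather}
\int_1^\infty\frac{k^3}{\phi(k)}\,dk=\infty,\label{div}\\
\ran B_1\not\subset\ran B_2\quad\text{and}\quad\liminf_{k\to\infty}\frac{\log\phi(k)}{k}=0.\label{sub}
\end{gather}

\begin{lem}\label{scheme}
Assume \eqref{div} or \eqref{sub}, and let $B_1^\top a\neq0$. There is a constant $\kappa$ such that, for all $\eta,\delta\in(0,1)$ and $\Lambda>0$, some scheme from $\Lambda a$ satisfies
$$\sigma\le\delta,\qquad|\bar p|+|z|\le\kappa|B_1^\top\bar p|\ \text{ on }[0,\sigma),\qquad\Pi\le\kappa\eta\Lambda.$$
\end{lem}
\begin{proof}
It suffices to do this for arbitrarily large $\Lambda$. Indeed, from a smaller multiple of $a$ one can jump fairly to $\Lambda a$ or to $0$, and stop in the second case.

\emph{Case \eqref{sub}.} Choose $e_0$ with $B_2^\top e_0=0$ and $B_1^\top e_0\ne0$, and a fair sign $\varsigma$. Put $\bar p(s)=\varsigma\Lambda^2e_0+(1-\Lambda s)\Lambda a$ for $s\le1/\Lambda$. Then let $\bar p$ decay exponentially from $\varsigma\Lambda^2e_0$ to $\varsigma e_0$ in time $\delta/2$. Since $Se_0=0$, we have $|z|\le|Sa|$. For large $\Lambda$ the first two requirements hold, and $\Pi\le c+\phi(c\log\Lambda/\delta)$. By \eqref{sub}, this is $o(\Lambda)$ along a sequence $\Lambda\to\infty$.

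\emph{Case \eqref{div}.} We take $\bar p=\pi a$ with $\pi$ scalar, and put $Z(s)=\int_0^s\pi$. The function $\tilde\phi(k)=\phi(2k|a|/|B_1^\top a|)$ also satisfies \eqref{div}, and the penalty term in $\Pi$ is $\tilde\phi(|\dot\pi/\pi|)$. Starting from $\nu_0=\eta$ and a large $k_0$, define
$$\epsilon_i=\min\Big\{\frac12,\frac{k_i^4\nu_i^2}{\tilde\phi(k_i)}\Big\},\qquad\Lambda_i=\frac{k_i^3\nu_i}{\epsilon_i},\qquad\nu_{i+1}=\frac{\nu_i}{1-\epsilon_i/4},$$
with $k_{i+1}=2k_i$ if $\epsilon_i<1/2$ and $k_{i+1}=k_i$ otherwise. As long as $\epsilon_i<1/2$,
$$\nu_i^{-2}-\nu_{i+1}^{-2}\ge\frac{\epsilon_i}{4\nu_i^2}=\frac{k_i^4}{4\tilde\phi(k_i)}.$$
By \eqref{div}, the sum of the right-hand side over $k_i=2^ik_0$ diverges. So there is a first index $N$ with $\epsilon_N=1/2$. From then on $\epsilon_i=1/2$ and $k_i=k_N$. Let $I=N+\lceil3\log k_N/\log(8/7)\rceil$. We have $\Lambda_i=\max\{2k_i^3\nu_i,\tilde\phi(k_i)/(k_i\nu_i)\}$, and $\tilde\phi(k)/k$ is nondecreasing. Hence
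\begin{equation}\label{mono}
\Lambda_{i+1}\ge(1-\epsilon_i/4)\Lambda_i,\qquad k_{i+1}^2\nu_{i+1}\ge\tfrac87k_i^2\nu_i.
\end{equation}

The scheme starts from $\Lambda_0a$ and has at most $I$ rounds, numbered from $0$. Round $i$ begins with $\pi=\Lambda_i$ and $0\le Z\le14k_i^2\nu_i$, or in the mirror image of this position, in which case all signs below are reversed.
\begin{enumerate}
\item The process $\pi$ decreases linearly to $(1-\epsilon_i)\Lambda_i$ in time $2\epsilon_i/k_i$. Meanwhile $|\dot\pi/\pi|\le k_i$ and $Z\le16k_i^2\nu_i$.
\item It jumps fairly to $\Lambda_{i+1}$ or to $-\epsilon_i\Lambda_i/4=-k_i^3\nu_i/4$. In the first case the round ends.
\item In the second case $\pi$ is held fixed until $Z=0$, which takes at most $64/k_i$. It then jumps fairly to $-\Lambda_{i+1}$, which ends the round, or to $0$, which stops the scheme.
\end{enumerate}
By \eqref{mono}, these jumps are possible and the next round begins in a position of the required form. Throughout the round $|Z|\le64|\pi|/k_i$, which gives the second requirement. The total duration is at most $65\sum_{i<I}1/k_i\le c(\log k_0)/k_0$, and $\Lambda_0\ge2k_0^3\eta$. For large $k_0$, therefore, $\sigma\le\delta$ and $\Lambda_0$ is as large as we wish.

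Let $m_i$ be $\Lambda_i$ times the probability that the first $i$ rounds end without a stop. Given the start of round $i$, after step 2 we have
$$E|\pi|=E\pi+2E\pi^-\le(1-\epsilon_i)\Lambda_i+\epsilon_i\Lambda_i/2,$$
and step 3 preserves $E|\pi|$. Thus $m_{i+1}\le(1-\epsilon_i/2)m_i$. Consequently
\begin{equation}\label{mass}
m_{i+1}\nu_{i+1}\le(1-\epsilon_i/4)m_i\nu_i,\qquad\sum_{i<I}\epsilon_im_i\nu_i\le4\eta\Lambda_0.
\end{equation}
If round $i$ is played, its contribution to the integral in $\Pi$ is at most
$$c\,\frac{(k_i^2\nu_i)^2}{k_i}+\frac{2\epsilon_i\tilde\phi(k_i)}{k_i}\le ck_i^3\nu_i^2=c\,\epsilon_i\Lambda_i\nu_i.$$
By \eqref{mass}, the expected sum of these terms is at most $c\eta\Lambda_0$. The terminal part of $\Pi$ vanishes after a stop in step 3. Otherwise $|\pi(\sigma)|=\Lambda_I$ and $|Z(\sigma)|\le c\Lambda_I$, so its expectation is at most
$$cm_I\Lambda_I=2ck_N^3m_I\nu_I\le2ck_N^3(7/8)^{I-N}\eta\Lambda_0\le2c\eta\Lambda_0.\qedhere$$
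\end{proof}

We now run a scheme in the true system.

\begin{lem}\label{run}
Let $t',t''$ be as in Lemma \ref{settle}, and take a scheme from Lemma \ref{scheme}. If $p=\Lambda a$ at a time $t>0$ with $t+\delta<t'$, the system can be continued to $T$ as a plan, with conditional cost at most $c(1+|x(t)|^2+\eta\Lambda)$. The constant $c$ does not depend on $\eta$ or $\Lambda$.
\end{lem}
\begin{proof}
Measure time from $t$, and condition on the past. Draw the scheme independently of $W$, and take $u=0$, $q=0$, $p=\bar p$. The process $\tilde x=x+z$ satisfies
$$d\tilde x=A(\tilde x-z)ds+(C(\tilde x-z)+D)dW.$$
Hence $E\sup_{s\le\sigma}|\tilde x|^2\le c(1+|x(t)|^2+\Pi)$.

Let $\tau$ be the first time that $|\tilde x|\ge|\bar p|$, or $\sigma$ if that comes earlier. Before $\tau$ we have $|x|\le|\bar p|+|z|\le\kappa|B_1^\top\bar p|$. So \eqref{gain}, with $w=-\dot{\bar p}-A^\top\bar p-Q_2x$, gives a bounded gain with $|U|\le|\dot{\bar p}|/|B_1^\top\bar p|+c$. Since $\phi(\alpha+\beta)\le\phi(2\alpha)+\phi(2\beta)$, the cost up to $\tau$ is at most $c(1+|x(t)|^2+\Pi)$.

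If $\tau<\sigma$, then at $\tau$ we have $|p|\le|\tilde x|$ and $|z|\le c|p|$, so that $|x|+|p|\le c|\tilde x|$. If $\tau=\sigma$, then $|x|+|p|\le|\tilde x|+|z(\sigma)|+|\bar p(\sigma)|$. In both cases we finish with Lemma \ref{settle}.
\end{proof}

\subsection{The team value}
\begin{thm}\label{void}
Assume {\rm(H)} and either \eqref{div} or \eqref{sub}. Then $V_\lambda=\Vt$ for every $\lambda\ge0$.
\end{thm}
\begin{proof}
Fix $\lambda$, a pair $u,v\in\mathcal M^2$ and $\varepsilon>0$. We first construct a reference process with $U=0$ that satisfies \eqref{sys} except for finitely many jumps of $p$, which need not be fair.

Write $B_2v=-S\xi$ with $\xi\in\mathcal M^2$. By density we may assume that $\xi$ is a bounded adapted step process. Take $t_*<T$ and a grid $0=t_0<\dots<t_M=t_*$ containing the jump times of $\xi$ before $t_*$. On $[t_i,t_{i+1})$ use the control $u$, start from $p(t_i)=\xi(t_i)$, and solve \eqref{sys} forward with $q=0$. On $[t_*,T]$ use \eqref{off} with $u=0$. By Gronwall's inequality, $p\to\xi$ in $L^2(\Omega\times[0,t_*])$ as the mesh tends to zero. Choosing $t_*$ close to $T$ and then a fine grid, we make the cost of the reference process at most $J_1(u,v)+\varepsilon$. Let $x_i,p_i^-,p_i^+$ be its values of $x(t_i),p(t_i-),p(t_i)$ for $1\le i\le M$. They are square integrable.

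Fix $\delta,t',t''$ with $t_*+\delta<t'<t''<T$ and $P(t'')B_1\ne0$. Fix also a basis $a_1,\dots,a_n$ with all $B_1^\top a_l\ne0$. The convex hull of the $\pm a_l$ contains a ball of some radius $2r>0$ about the origin. For $\eta\in(0,1)$ and $\Lambda>0$, we define a plan that follows the reference process until it leaves it at some $t_i$, according to this rule.

If $|p_i^-|+|p_i^+|>r\Lambda$, we do not jump, and we continue by Lemma \ref{settle}. Otherwise let $\theta_i=|p_i^--p_i^+|/(r\Lambda)\le1$. With probability $1-\theta_i$ we jump to $p_i^+$ and stay on the reference process. With probability $\theta_i$ we jump to one of the points $\pm\Lambda a_l$, chosen with mean
$$p_i^++(p_i^--p_i^+)/\theta_i,$$
and continue by Lemma \ref{run}. This mean has norm at most $2r\Lambda$, so the choice is possible, and the whole jump is fair.

We have defined a plan. Since all costs are nonnegative, Lemma \ref{coin} gives
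\begin{align*}
V_\lambda\le{}&J_1(u,v)+\varepsilon+c\sum_iE\big[(1+|x_i|^2+|p_i^-|^2)1_{\{|p_i^-|+|p_i^+|>r\Lambda\}}\big]\\
&+c\sum_iE\Big[(1+|x_i|^2)\min\Big\{1,\frac{|p_i^--p_i^+|}{r\Lambda}\Big\}\Big]+\frac{c\eta}{r}\sum_iE|p_i^--p_i^+|.
\end{align*}
Let $\Lambda\to\infty$, using dominated convergence, and then let $\eta\to0$ and $\varepsilon\to0$. This gives $V_\lambda\le J_1(u,v)$.
\end{proof}

\begin{rem}
The theorem allows $C=D=0$. The Brownian motion then does not enter the state equation, and the leader uses it only to draw lots.
\end{rem}

\section{Effective penalties}
Throughout this section $Q_1$ and $G_1$ are positive definite. We use the following estimate of \cite{BDHPS}. If a linear backward equation with bounded coefficients has zero terminal value and free term $f$, then its solution $(\psi,\zeta)$ satisfies, for $1<s\le2$,
\begin{equation}\label{Ls}
\|\psi\|_s^s+\|\zeta\|_s^s\le cE\Big(\int_0^T|f|dt\Big)^s\le c\|f\|_s^s.
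\end{equation}

Let $\lambda_j\to\infty$, and choose solutions of \eqref{sys} whose cost $J^{\lambda_j}$ is within $1/j$ of the infimum. We drop the index $j$. All limits are taken along this sequence, and the constants do not depend on $j$. As the costs are bounded,
\begin{equation}\label{apr}
\|x\|_2+\|u\|_2+E|x(T)|^2\le c,\qquad E\int_0^T\phi(|U|)dt\to0.
\end{equation}
Let $(\hat x,\hat p,\hat q)$ solve \eqref{sys} with the same process $u$ and with $U=0$. Then $\hat x,\hat p$ are bounded in $\mathcal S^2$. Put
$$\psi=p-\hat p-P(x-\hat x),\qquad\zeta=q-\hat q-PC(x-\hat x),\qquad w=U^\top B_1^\top p.$$
The Riccati equation yields
\begin{equation}\label{dif}
\left\{\begin{aligned}
d(x-\hat x)&=(\bar A(x-\hat x)-S\psi)dt+C(x-\hat x)dW,\\
-d\psi&=b\,dt-\zeta\,dW,\qquad b=\bar A^\top\psi+C^\top\zeta+w,\qquad\psi(T)=0.
\end{aligned}\right.
\end{equation}
From the first equation and \eqref{apr}, the process $X(t)=\int_0^tS\psi$ and the difference $p-\psi$ satisfy
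\begin{equation}\label{X}
\|X\|_2+E|X(T)|^2+\|p-\psi\|_2\le c.
\end{equation}

\begin{lem}\label{lsc}
If $\|\psi\|_1\to0$, then $\liminf J_1\ge\Vo$.
\end{lem}
\begin{proof}
The first equation in \eqref{dif} gives $E\sup|x-\hat x|\le c\|\psi\|_1\to0$. Since $x-\hat x$ and $x(T)-\hat x(T)$ are bounded in $L^2$, they tend weakly to zero. Any subsequence has a further subsequence along which $u$ converges weakly to some $u^*\in\mathcal M^2$. The map $u\mapsto(\hat x,\hat x(T))$ is continuous and affine. Thus $(x,x(T))$ converges weakly to the open-loop outcome of $u^*$. The claim follows from the weak lower semicontinuity of $J_1$.
\end{proof}

It therefore suffices to prove that $\|\psi\|_1\to0$.

\subsection{Deterministic gains}
\begin{prop}\label{det}
If the leader is restricted to deterministic gains $U$, then every penalty is effective.
\end{prop}
\begin{proof}
The preceding discussion applies to the restricted problem. By Jensen's inequality, $\int_0^T|U|dt\to0$. It\^o's formula for $|p|^2$ and Gronwall's inequality give $\sup_tE|p(t)|^2\le c$. Hence $E(\int|w|dt)^2\le c(\int|U|dt)^2\to0$, and \eqref{Ls} applies.
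\end{proof}

\subsection{An interpolation inequality}
For random gains, we must bound $S\psi$ by its time integral and its drift. We use the Lorentz quasi-norms
$$\|f\|_{s,2}^2=\int_0^\infty k\,\mu(|f|>k)^{2/s}dk\asymp\sum_{l\in\mathbb Z}4^l\mu(2^l\le|f|<2^{l+1})^{2/s}.$$
They satisfy $\|fg\|_1\le c\|f\|_{4,2}\|g\|_{4/3,2}$ and, as $\mu$ is finite, $\|g\|_{5/4}\le c\|g\|_{4/3,2}\le c\|g\|_2$ (see \cite{Hu}). In the next lemma, $X,b,\zeta$ denote arbitrary real processes.

\begin{lem}\label{int}
Let $-dy=b\,dt-\zeta\,dW$ with $y(T)=0$ and $b,\zeta\in\mathcal M^2$. Suppose that $X(t)=\int_0^ty$ satisfies $\|X\|_2+E|X(T)|^2\le c_0$, and let $\beta\ge1+\|b\|_1$. Then
$$\|y\|_{4/3,2}\le c\beta^{1/2},\qquad\|\zeta\|_{20/19}\le c\beta^{3/4},$$
where $c$ depends only on $c_0$ and $T$.
\end{lem}
\begin{proof}
Let $h(X)=\beta^{1/2}X|X|^{1/2}$ and $Y=y+h(X)$. Tanaka's formula gives
$$E|Y(T)|\ge E\int_0^T\sgn(Y)\,(h'(X)y-b)\,dt.$$
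We have $y\sgn Y\ge|y|-2|h(X)|$ and $2|h|h'=3\beta X^2$. Therefore
$$\tfrac32\beta^{1/2}E\int_0^T|y||X|^{1/2}dt\le\beta^{1/2}E|X(T)|^{3/2}+3\beta\|X\|_2^2+\beta,$$
and so
\begin{equation}\label{far}
E\int_0^T|y||X|^{1/2}dt\le c\beta^{1/2}.
\end{equation}

Next let $L,H>0$. Let $g$ be the truncation of the identity at $\pm H$, and let $F(y)=(y^2+L^2)^{1/2}-L$. Then $|F'|\le1$, $0<F''\le1/L$ and $|F'''|\le\frac3{2L}F''$. Hence
$$\Psi(X,y)=g(X)F'(y)+\frac{3H}{2L}F(y)$$
is convex in $y$, with $|\Psi_y|\le5H/(2L)$ and $\Psi(X(T),0)=0\le\Psi(0,y(0))$. The process $g(X)$ is absolutely continuous, with derivative $y1_{\{|X|<H\}}$. It\^o's formula thus gives
$$E\int_0^T1_{\{|X|<H\}}\,yF'(y)\,dt\le\frac{5H\beta}{2L}.$$
As $yF'(y)$ is nonnegative, and at least $L/\sqrt2$ for $|y|\ge L$, we obtain
\begin{equation}\label{near}
\mu(|y|\ge L,\ |X|<H)\le4H\beta/L^2.
\end{equation}

Let $\mu_l$ be the measure of the set $\{2^l\le|y|<2^{l+1}\}$, and let $d_l$ be the integral of $|y||X|^{1/2}$ over it. By \eqref{near} and Markov's inequality, for every $H>0$,
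$$\mu_l\le4H\beta4^{-l}+d_l2^{-l}H^{-1/2}.$$
Take $H=(2^ld_l/\beta)^{2/3}$, or let $H\to0$ if $d_l=0$. This gives $4^l\mu_l^{3/2}\le5^{3/2}\beta^{1/2}d_l$. Summing and using \eqref{far} proves the first estimate.

For the second we use the device of Boccardo and Gallou\"et \cite{BG}. Put $L=\beta^{1/2}$, and now let $F(0)=F'(0)=0$ and $F''(y)=L^{1/8}(L+|y|)^{-9/8}$. Then $F\ge0$ and $|F'|\le8$, so It\^o's formula gives $\|F''(y)\zeta^2\|_1\le16\beta$. By the first estimate,
$$\|1/F''(y)\|_{10/9}=L^{-1/8}\|L+|y|\|_{5/4}^{9/8}\le c\beta^{1/2}.$$
H\"older's inequality yields $\|\zeta\|_{20/19}^2\le\|F''(y)\zeta^2\|_1\|1/F''(y)\|_{10/9}\le c\beta^{3/2}$.
\end{proof}

\subsection{Random gains}
\begin{thm}\label{eff}
Let $Q_1,G_1$ be positive definite. Then $V_\lambda\to\Vo$ as $\lambda\to\infty$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\ran B_1+\ran C\subset\ran B_2$ and $\int_1^\infty k^3/\phi(k)\,dk<\infty$;
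\item[(ii)] $\ran B_1\subset\ran B_2$ and $\liminf_{k\to\infty}k^{-\gamma}\phi(k)>0$ for some $\gamma>4$;
\item[(iii)] $k^{-1}\log\phi(k)\to\infty$ as $k\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By the Cauchy--Schwarz inequality and $\phi(k)/k\le\phi'(k)$, for every $a>0$,
$$\|U\|_{4,2}^2\le a^2\sqrt T+\Big(\int_a^\infty\frac{k^3}{\phi(k)}dk\Big)^{1/2}\Big(E\int_0^T\phi(|U|)dt\Big)^{1/2}.$$
Hence $\|U\|_{4,2}\to0$. The range condition means that $|B_1^\top\xi|+|C^\top\xi|\le c|S\xi|$ for all $\xi$. Put $\beta=1+\|b\|_1$, which is finite. Applying Lemma \ref{int} to the components of $S\psi$ and using \eqref{X}, we get
\begin{equation}\label{two}
\begin{gathered}
\|w\|_1\le c\|U\|_{4,2}\big(\|S\psi\|_{4/3,2}+\|p-\psi\|_2\big)\le c\|U\|_{4,2}\,\beta^{1/2},\\
\|C^\top\zeta\|_{20/19}\le c\beta^{3/4}.
\end{gathered}
\end{equation}
Since $E|\psi(t)|\le E\int_t^T|b|$, Gronwall's inequality gives $\|\psi\|_1\le c(\|C^\top\zeta\|_1+\|w\|_1)$. Thus $\beta\le c(1+\beta^{3/4})$, and $\beta$ is bounded. By \eqref{two}, $\|w\|_1\to0$ and $C^\top\zeta$ is bounded in $L^{20/19}$.

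Split $(\psi,\zeta)=(\psi^1,\zeta^1)+(\psi^2,\zeta^2)$, where the terminal values are zero and
$$-d\psi^1=(\bar A^\top\psi^1+w)dt-\zeta^1dW,\qquad-d\psi^2=(\bar A^\top\psi^2+C^\top\zeta)dt-\zeta^2dW.$$
By Gronwall's inequality again, $\sup_tE|\psi^1(t)|\le c\|w\|_1\to0$. Hence $\int_0^T\zeta^1dW\to0$ in $L^1$. By Doob's inequality this continuous martingale tends to zero uniformly in probability, and so does its quadratic variation. Thus $\zeta^1\to0$ in measure. By \eqref{Ls}, $\zeta^2$ is bounded in $L^{20/19}$, and therefore so is $C^\top\zeta^1=C^\top\zeta-C^\top\zeta^2$. It follows that $\|C^\top\zeta^1\|_s\to0$ for $1<s<20/19$. Finally, regard the equation for $\psi^2$ as having generator $\bar A^\top\psi^2+C^\top\zeta^2$ and free term $C^\top\zeta^1$. Then \eqref{Ls} gives $\|\psi^2\|_s\to0$, so that $\|\psi\|_1\to0$.

(ii) For each $a>0$ we have $k^\gamma\le a^\gamma+c_a\phi(k)$, so $\|U\|_\gamma\to0$. Choose $s\in(1,2)$ such that $\theta=\frac1{2s}-\frac14$ exceeds $1/\gamma$. Extend $\psi$ and $b$ by zero beyond $T$, and write $E_t$ for conditioning on $\mathcal F_t$. For $0<h\le1$,
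$$S\psi(t)=\frac1hE_t[X(t+h)-X(t)]+\frac1h\int_0^hE_t\int_t^{t+r}Sb\,dt'\,dr.$$
By \eqref{X} the first term has $L^2$ norm at most $c/h$. The second has $L^s$ norm at most $ch\|b\|_s$. For a set $O$ with $\mu(O)>0$, take $h=(\mu(O)/T)^\theta$ and use H\"older's inequality. This gives
$$\|1_OS\psi\|_s\le c\mu(O)^\theta(1+\|b\|_s).$$
The sets $O_l=\{2^l\le|U|<2^{l+1}\}$ satisfy $\mu(O_l)\le\min\{T,2^{-\gamma l}\|U\|_\gamma^\gamma\}$. As $\gamma\theta>1$, we have $\sum_l2^l\mu(O_l)^\theta\le c\|U\|_\gamma$. Now $|w|\le c|U|(|S\psi|+|p-\psi|)$ and $1/\gamma+1/2<1/s$. Together with \eqref{Ls}, this yields
$$\|w\|_s\le c\|U\|_\gamma(1+\|b\|_s)\le c\|U\|_\gamma(1+\|w\|_s).$$
Since $\|w\|_s$ is finite, it tends to zero, and so does $\|\psi\|_s$.

(iii) Here $\|U\|_m\to0$ for every finite $m$, and Jensen's inequality gives
$$E\exp\Big(m\int_0^T|U|dt\Big)\le\frac1TE\int_0^Te^{mT|U|}dt\le c_m.$$
Let $\Phi(\cdot,t)$ solve $d\Phi=(A+B_1U)\Phi\,dr+C\Phi\,dW$, starting from the identity at time $t$. For a suitable $c$ and every fixed vector $\xi$, It\^o's formula shows that $|\Phi(r,t)\xi|^{12}\exp(-c\int_t^r(1+|U|))$ is a supermartingale. By the Cauchy--Schwarz inequality, $E|\Phi(r,t)|^6\le c$. The representation
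$$p(t)=E_t\Big[\Phi(T,t)^\top G_2x(T)+\int_t^T\Phi(r,t)^\top Q_2x(r)dr\Big]$$
and \eqref{apr} then give $\|p\|_{3/2}\le c$. Hence $\|w\|_{5/4}\le c\|U\|_{15/2}\to0$, and \eqref{Ls} gives $\|\psi\|_{5/4}\to0$.

In each case Lemma \ref{lsc} completes the proof.
\end{proof}

\section{Examples}
\subsection{The one-dimensional game}
We return to the scalar game of \cite[Section 5.2]{BCS}, with constant coefficients and any $A$ and $C$.

\begin{cor}\label{one}
Let $n=1$, $D=0$, $B_1B_2x_0\ne0$, $Q_1,G_1>0$ and $Q_2+G_2>0$.
\begin{enumerate}
\item[(a)] If $\int_1^\infty k^3/\phi(k)\,dk=\infty$, then $V_\lambda=0$ for every $\lambda\ge0$, and the leader has no optimal strategy.
\item[(b)] If the integral is finite, then $V_\lambda>0$ for every $\lambda>0$, and $V_\lambda\to\Vo$ as $\lambda\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Taking $u=0$ and $B_2v=-Nx$ with $N\to\infty$ shows that $\Vt=0$. Every pair of controls has $J_1>0$, because $x$ is continuous, $x_0\ne0$ and $Q_1>0$. So (a) follows from Theorem \ref{void}. The open-loop infimum is attained \cite[Section 5.1]{BCS}, and hence $\Vo>0$. Theorem \ref{eff}(i) gives the limit in (b). A nonnegative concave function on $[0,\infty)$ with a positive limit is positive on $(0,\infty)$.
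\end{proof}

For instance, $\phi(k)=k^4\log^\alpha(e+k)$ is void for $0\le\alpha\le1$ and effective for $\alpha>1$. For $\phi(k)=k^2$ and $\lambda>0$, the leader's Hamiltonian is strictly convex in $(u,U)$, as intended. Nevertheless, no solution of the resulting Hamiltonian system is optimal. By Proposition \ref{det}, the value would be close to $\Vo$ for large $\lambda$ if the gain had to be deterministic.

\begin{rem}
For deterministic $y$, the Gagliardo--Nirenberg inequality \cite{Ni} gives the first estimate of Lemma \ref{int} with the stronger norm $\|y\|_{4/3}$. This is false for It\^o processes. Otherwise we could use $\|U\|_4$ in \eqref{two}, and the proof of Theorem \ref{eff}(i) would make $k^4$ effective, contrary to Corollary \ref{one}(a).
\end{rem}

\subsection{Power penalties}
Theorems \ref{void} and \ref{eff}(ii) together give the following classification, in any dimension and for arbitrary $A$, $C$ and $D$.

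\begin{cor}
Assume {\rm(H)}, let $Q_1,G_1$ be positive definite, and let $\phi(k)=k^\gamma$ with $\gamma\ge1$. If $\ran B_1\subset\ran B_2$, the penalty is void for $\gamma\le4$ and effective for $\gamma>4$. If $\ran B_1\not\subset\ran B_2$, it is void for every $\gamma$.
\end{cor}

In the second situation the threshold is exponential: $\phi(k)=e^{k^\alpha}-1$ is effective for $\alpha>1$, while every penalty with $\log\phi(k)=o(k)$ is void.

\begin{rem}
Two borderline cases are not decided here. The first is $\ran B_1\not\subset\ran B_2$, with a penalty that satisfies neither \eqref{sub} nor condition (iii) of Theorem \ref{eff}, such as $e^k-1$. The second is $\ran B_1\subset\ran B_2$ and $\ran C\not\subset\ran B_2$, with a penalty whose integral converges but which dominates no power above four.
\end{rem}

\end{document}
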